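\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\App}{\mathsf{App}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Time Bootstrapping Learns the Hessian:\\ Optimal Dimension-free Second-Order Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

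\begin{abstract}
A diffusion model is trained to match the score of the noised data, but it is often used through the derivative of that score. Posterior covariances, guidance and deterministic samplers all depend on the Hessian of the log-density. Existing dimension-free sample complexity bounds concern the score alone. We show that time bootstrapping, proposed by Kumar, Nagaraj and Sarkar as a way to reduce variance, learns the entire $d\times d$ Hessian at a dimension-free rate. Suppose the true score is $L$-Lipschitz and lies in a finite class $\cH$. From $m$ samples, a bootstrapped estimator that never differentiates a hypothesis has time-integrated squared Frobenius error $O(L\log|\cH|/m)$, outside a set of trajectories of probability $O(\log|\cH|/m)$. This rate is minimax optimal. In contrast, denoising score matching can have error $\sqrt{d/m}$ on a class of three smooth hypotheses. As a consequence, we obtain a dimension-free total variation guarantee for the deterministic DDIM sampler. Finally, we analyze the original sequential bootstrapping algorithm. It is stable for linear classes, but can fail at every sample size for nonconvex ones.
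\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models learn the score $\nabla\log p_t$ of the noised data by Denoising Score Matching (DSM) \cite{Vin11}. This is a least squares problem, and its $L_2$ guarantee is what a stochastic sampler needs. Many other uses of the trained network differentiate it. The Jacobian of the denoiser is the posterior covariance of the clean data \cite{MSLE21,MM24}. Guidance methods for inverse problems backpropagate through it \cite{CKM23}. The output density of a deterministic sampler, such as DDIM \cite{SME21} or flow matching \cite{LCB23}, is a product of Jacobian determinants, and the convergence theory of \cite{LWCC24} takes Jacobian accuracy as a hypothesis. The training loss does not measure any of this.

Kumar, Nagaraj and Sarkar \cite{KNS25} showed that the score itself can be learned from a number of samples that is nearly independent of the dimension, apart from $\log|\cH|$. They also proposed Bootstrapped Score Matching (BSM), in which the prediction at one noise level enters the regression target at the next. They left open whether bootstrapping has a rigorous guarantee, and whether their bounds extend to flow matching.

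We address both questions through one observation. Bootstrapped regression measures an error by its \emph{increments} along the noise trajectory. The trajectory is Brownian, so the squared increments add up to the squared Frobenius norm of the Jacobian of the error. The statistical noise, however, scales only with the $L_2$ norm of the error. Bootstrapping therefore learns all $d^2$ second derivatives of $\log p_t$ with \textbf{no dependence on $d$}.

\subsection{Our Contributions}

\textbf{(1)} We give a bootstrapped estimator for an arbitrary finite class and prove that it learns the \textbf{Hessian of the log-density in Frobenius norm} at the rate $L\log|\cH|/m$ (Theorem~\ref{thm:main}). It needs one noise trajectory per sample and uses only function values.

\textbf{(2)} We prove that this rate is \textbf{minimax optimal}, including the factor $L$ (Theorem~\ref{thm:lower}). We also prove that \textbf{DSM does not attain it}, whatever the time weighting and the number of noise draws (Theorem~\ref{thm:dsm}).

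\textbf{(3)} We deduce that, with resampled noise, the \textbf{deterministic sampler} reaches total variation error $\epsilon$ from $O(LT\log|\cH|/\epsilon^2)$ samples (Theorem~\ref{thm:ode}). Here $T$ is the logarithmic range of the noise levels.

\textbf{(4)} We analyze the \textbf{sequential BSM algorithm} of \cite{KNS25} (Theorem~\ref{thm:seq}). For linear classes its training error does not grow with the number of steps. For nonconvex classes it can amplify errors exponentially, which is why our estimator takes a different form.

\subsection{Related work}

\paragraph{Score and Hessian estimation:} Sample complexity bounds for DSM over a general class appear in \cite{BMR20,GPPX24,KNS25}. Objectives that fit higher derivatives explicitly were introduced in \cite{MSLE21,LZB22}. Finite-sample Jacobian guarantees are known for a kernel estimator \cite{CL25} and for suitably chosen network classes under structural assumptions on the data \cite{YMP25}. Losses that couple noise levels have been used successfully in \cite{DDDD23,LTM23,YPPW26}.

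\paragraph{Temporal difference learning:} Time bootstrapping is a temporal difference method. The link between such methods and Dirichlet forms is due to Ollivier \cite{Oll18}; see also \cite{LO21}. Mou and Zhu \cite{MZ24} and Mou \cite{Mou25} used ellipticity to prove Sobolev norm guarantees for least squares policy evaluation in diffusions. These are the closest antecedents of our argument. They concern linear classes and ergodic processes, with constants that depend on the process. Estimation by a min-max of antisymmetric comparisons follows \cite{AC11,BBS17}.

Section~\ref{sec:setup} defines the estimator and Section~\ref{sec:main} states the main results. Section~\ref{sec:tech} presents the lemmas behind them, and Section~\ref{sec:seq} treats the sequential algorithm. Proofs are in the Appendix.

\section{Problem setup and preliminaries}\label{sec:setup}

\textbf{Notation:} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms, and $\nabla$ for the spatial derivative. The constants $c,C$, and those hidden by $\lesssim$, are absolute. A \emph{field} is a map $(t,x)\mapsto f_t(x)\in\R^d$. Inside expectations and integrals, fields are evaluated at $x_t$.

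\medskip\noindent\textbf{Ornstein-Uhlenbeck process:} Let $X\sim\pi$, $z_0\sim\cN(0,I)$ and a Brownian motion $W$ in $\R^d$ be independent. Set
\begin{equation}\label{eq:ou}
x_t=y_t+z_t,\qquad y_t:=e^tX,\qquad dz_t=-z_t\,dt+\sqrt2\,dW_t .
\end{equation}
Time is the logarithm of the signal-to-noise amplitude, so it runs from noise to data. The forward process of \cite{KNS25} becomes \eqref{eq:ou} when it is divided by its noise level and time is changed accordingly. Let $p_t$ be the density of $x_t$. We measure the data in units of the largest noise level and stop at a time $T\ge1$, where $e^{-T}x_T\sim\pi*\cN(0,e^{-2T}I)$.

\medskip\noindent\textbf{Score matching:} By the first and second order Tweedie formulas,
\[
a_t(x):=\E[y_t\mid x_t=x]=x+\nabla\log p_t(x),\qquad
A_t:=\nabla a_t=I+\nabla^2\log p_t=\Cov(y_t\mid x_t).
\]
Learning $a$ and $A$ is thus the same as learning the score and the Hessian, and $\int\E\|f_t-a_t\|^2dt$ is the usual integrated score error. Moreover $\partial_tp_t+\nabla\cdot(a_tp_t)=0$, so $a$ is the flow matching velocity in these coordinates.

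Fix the grid $t_k=k\Delta$, $0\le k\le N$, with $N\Delta=T$. Along a trajectory, write $f_k:=f_{t_k}(x_{t_k})$ and $y_k:=y_{t_k}$. We draw $m$ independent samples from $\pi$ and attach $R\ge1$ independent noise trajectories to each. The setting of \cite{KNS25} is $R=1$. Let $\hE$ denote the average over the $mR$ trajectories, and let $\cH$ be a finite class of fields. DSM minimizes $\hE\sum_k\lambda_k\|f_k-y_k\|^2$ over $\cH$, for weights $\lambda_k\ge0$ that are not all zero. Noise prediction and flow matching are particular choices of weights.

\medskip\noindent\textbf{Time bootstrapping:} For a ratio $\rho\in[0,1]$, the bootstrapped targets of a field $f$ are
\begin{equation}\label{eq:target}
b^f_k:=(1-\rho)\,y_k+\beta f_{k+1}\quad(k<N),\qquad b^f_N:=y_N,\qquad \beta:=\rho e^{-\Delta}.
\end{equation}
These are the targets of \cite{KNS25} in our coordinates, and their Algorithm~1 has $\rho=1$. Two hypotheses have different targets, so their regression losses are not directly comparable. We score both against the average $\bar b_k:=(b^f_k+b^h_k)/2$ of their targets, and choose the hypothesis whose worst comparison is best:
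\begin{equation}\label{eq:est}
\Psi(f,h):=\sum_{k=0}^N\Bigl(\|f_k-\bar b_k\|^2-\|h_k-\bar b_k\|^2\Bigr),\qquad
\hat f\in\arg\min_{f\in\cH}\max_{h\in\cH}\hE\,\Psi(f,h).
\end{equation}

\noindent\textbf{Second-order error:} For a parameter $L\ge1$, define
\begin{equation}\label{eq:risk}
S(g):=\int_0^T\bigl(\|\nabla g_t\|_F^2+L\|g_t\|^2\bigr)dt,\qquad \cR(f):=\E\min\{S(f-a),L\},
\end{equation}
where the expectation is over a fresh trajectory. Suppose $\cR(f)\le L\epsilon^2$. Then, outside an event of probability $\epsilon^2$, the expected Hessian error is at most $L\epsilon^2$ and the expected score error is at most $\epsilon^2$. Without moment assumptions, such an exceptional event is needed even for the score \cite{GPPX24}.

\section{Main results}\label{sec:main}

Our first assumption concerns only the true score.

\begin{assumption}[Lipschitz score]\label{as:L}
For some $L\ge1$ and $\zeta\ge0$,
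\[
\int_0^{T+1}\E\bigl[\|A_t\|_F^2\,\mathbf 1\{\|A_t\|_\op>L\}\bigr]dt\le\zeta .
\]
\end{assumption}

If the scores are $L'$-Lipschitz at all times in the normalization of \cite{KNS25}, this holds with $L=1+L'$ and $\zeta=0$. If $\pi$ is log-concave, the Brascamp--Lieb inequality gives $L=1$ and $\zeta=0$. We allow a small exceptional set in the spirit of \cite{JL24}. With it, every $\pi$ has $L\lesssim d+\log(T/\zeta)$, and every $\pi$ with $K$ atoms has $L\lesssim\log(KT/\zeta)$ (Lemma~\ref{lem:ex}).

The second assumption only determines how fine the grid must be. Its constant $M$ does not enter the statistical rate.

\begin{assumption}[Finite regularity]\label{as:M}
There is $M\ge1$ with $\E\|y_T\|^4\le M^4$ such that, for every $f\in\cH\cup\{a\}$, the following derivatives are continuous and satisfy, on $[0,T]\times\R^d$,
\[
\|\nabla f\|_\op,\ \|\nabla^2f\|_\op\le M,\qquad \|f\|,\ \|\partial_tf\|,\ \|\partial_t\nabla f\|_\op\le M(1+\|x\|).
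\]
We write $\Lambda:=2dMLT$.
\end{assumption}

The true field need not belong to $\cH$. Let $\cK u:=\partial_tu+\nabla u\,(2a-x)+\sum_i\partial_i^2u$ be the drift of $u_t(x_t)$ given the past of $x$. Fix any $f^\star\in\cH$ for which $u:=f^\star-a$ satisfies $\|\nabla u\|_\op\le2L$, and put
\[
\App:=\E\Bigl[S(u)+\|u_T\|^2+\frac1L\int_0^T\|\cK u\|^2dt\Bigr].
\]
If $a\in\cH$, we take $f^\star=a$ and $\App=0$.

\begin{theorem}[Dimension-free Hessian estimation]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Fix $\delta\in(0,1)$, let Assumptions~\ref{as:L} and~\ref{as:M} hold, and suppose $\Delta\le\Lambda^{-C_0}(\delta/m)^2$ and $\zeta\le\delta\Delta/m$. Set $\rho=1-L\Delta$. For every $R\ge1$, with probability at least $1-\delta$, the estimator \eqref{eq:est} satisfies
\[
\cR(\hat f)\ \lesssim\ \varepsilon_m^2:=\frac{L\log(2|\cH|/\delta)}{m}+\frac{\App}{\delta}.
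\]
\end{theorem}

\begin{remark}
The statistical term contains no factor of $d$, $M$, $N$ or $T$, even logarithmic. The hypotheses may be far rougher than the truth, and $\cH$ need not be convex or closed under conditional expectation. The truncation in \eqref{eq:risk} can be removed under a moment condition. If $S=S(f-a)$ satisfies $\E S^2\le\kappa(\E S)^2$, the Paley--Zygmund inequality gives $\E S\le8\kappa\cR(f)$ whenever $\cR(f)<L/(4\kappa)$.
\end{remark}

\begin{remark}
The min-max in \eqref{eq:est} is the global counterpart of stop-gradient training. The gradient of $\theta\mapsto\Psi(f^\theta,h)$ at $h=f^\theta$ equals the gradient of $\sum_k\|f^\theta_k-b_k\|^2$ with the targets $b=b^{f^\theta}$ held fixed. For a convex class, any $f$ that minimizes the empirical regression loss against its own targets solves \eqref{eq:est}. Indeed, Lemma~\ref{lem:energy} and first-order optimality then give $\hE\Psi(h,f)\ge0$ for all $h$.
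\end{remark}

No method improves on Theorem~\ref{thm:main}, even if it knows the candidate distributions.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is an absolute constant $L_0$ such that the following holds for $L\ge L_0$, $T\ge2$, $m\ge n\ge1$ and $d\ge Ln$. There are $2^n$ finitely supported laws on $\R^d$, each satisfying Assumption~\ref{as:L} with $\zeta=0$, such that for any estimator $\hat A$ based on $m$ samples, under one of these laws and with probability at least $1/4$,
\[
\E\min\Bigl\{\int_0^T\|\hat A_t-A_t\|_F^2\,dt,\ L\Bigr\}\gtrsim\frac{Ln}{m}.
\]
\end{theorem}

Taking $\cH$ to be the $2^n$ true fields shows that the rate $L\log|\cH|/m$ is optimal. Taking $n=1$ and $L=d$ gives the lower bound $d/m$. Thus no dimension-free Hessian guarantee holds for all distributions.

Next we show that the gain is due to bootstrapping.

\begin{theorem}[DSM is not dimension-free for the Hessian]\label{thm:dsm}
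Let $d\ge2$, $m\ge1$ and $\pi=\cN(0,e^{-2T}I)$, so that $L=1$ and $\zeta=0$. There is a class $\cH\ni a$ of three smooth fields, with $\|\nabla f\|_\op,\|\nabla^2f\|_\op\le1$, such that the following holds for every grid, all weights $\lambda_k$ and every $R$. With probability at least $0.9$, any DSM minimizer $f$ satisfies
\[
\E\min\Bigl\{\int_0^T\|\nabla f_t-A_t\|_F^2dt,\ 1\Bigr\}\gtrsim\min\Bigl\{1,\sqrt{d/m}\Bigr\},
\]
and the flow $\dot x=f_t(x)$, started from $p_0$, ends at total variation distance $\gtrsim\min\{1,(d/m)^{1/4}\}$ from $p_T$.
\end{theorem}

On the same instance, Theorem~\ref{thm:main} gives Hessian error $O(1/m)$. This accuracy carries over to deterministic sampling. In our coordinates DDIM, which is also the Euler scheme for straight-line flow matching, reads
\[
\hat x_{k+1}=\hat x_k+(e^\Delta-1)\hat f_{t_k}(\hat x_k).
\]

\begin{theorem}[Deterministic sampling]\label{thm:ode}
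In the setting of Theorem~\ref{thm:main}, let $R\ge\Lambda^{C_0}m^2$ and $\hat x_0\sim p_0$. With probability at least $1-\delta$ over training,
\[
\TV\bigl(\mathrm{Law}(\hat x_N),p_T\bigr)\lesssim\sqrt T\,\varepsilon_m .
\]
Starting from $\cN(0,I)$ instead adds at most $\E\|X\|/2$.
\end{theorem}

If $a\in\cH$, then $m\gtrsim LT\log(2|\cH|/\delta)/\epsilon^2$ samples give error $\epsilon$. The initialization term is made small by the choice of units, at a logarithmic cost in $T$. A large $R$ models the practice of redrawing the noise at each pass, and it uses no additional data.

\medskip\noindent\textbf{Comparison with prior work:} The bound of \cite{KNS25} controls the score with roughly $\kappa^2L^2\log|\cH|/\epsilon^2$ samples, times the time horizon. It assumes Lipschitz continuity, time regularity and $\kappa$-hypercontractivity for every hypothesis. By Theorem~\ref{thm:dsm}, the DSM estimator studied there has no comparable guarantee for the Hessian. The Jacobian bounds of \cite{CL25} lead to the nonparametric sampling rate $m^{-s/(d+2s)}$ for $s$-H\"older densities with $s\le2$. Those of \cite{YMP25} rely on low-dimensional structure and on the smoothness of a particular network class. The Sobolev bound of \cite{Mou25} assumes a linear class with bounded, hypercontractive features. To our knowledge, Theorems~\ref{thm:main} and~\ref{thm:lower} give the first dimension-free rate, and the first minimax rate, for Hessian estimation over a general class. For sampling alone, maximum likelihood over the flows generated by $\cH$ needs only $\log|\cH|/\epsilon^2$ samples. It must, however, solve the ODE and compute log-determinants during training, and \eqref{eq:est} does neither.

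\section{Technical results}\label{sec:tech}

Lemma~\ref{lem:energy} splits the comparison $\Psi$ into an energy and a noise term. Lemmas~\ref{lem:mart} and~\ref{lem:conc} show that the energy dominates the noise. Lemma~\ref{lem:qv} identifies the energy with the second-order error, and Lemma~\ref{lem:flow} converts that error into total variation. Lemmas~\ref{lem:mart}--\ref{lem:qv} are stated under the hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}[Energy identity]\label{lem:energy}
For any $\rho$ and any fields $f,h$, put $g=f-h$ and $g_{N+1}=0$. On every trajectory, $\Psi(f,h)=\cD(g)-2\sum_k\ip{g_k}{b^h_k-h_k}$, where
\[
\cD(g):=\sum_{k=0}^N\ip{g_k}{g_k-\beta g_{k+1}}
=(1-\beta)\sum_{k=0}^N\|g_k\|^2+\frac\beta2\Bigl(\|g_0\|^2+\|g_N\|^2+\sum_{k<N}\|g_{k+1}-g_k\|^2\Bigr).
\]
\end{lemma}

Let $I_k:=[t_k,t_{k+1}]$ for $k<N$ and $I_N:=[T,T+1/L]$. The last interval is used only in the analysis. With $\rho=1-L\Delta$ we have $L\Delta\le1-\beta\le2L\Delta\le\frac12$, and hence
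\begin{equation}\label{eq:coercive}
\cD(g)\ \ge\ L\Delta\sum_{k<N}\|g_k\|^2+\frac14\|g_N\|^2+\frac14\sum_{k<N}\|g_{k+1}-g_k\|^2\ \ge\ \frac L4\sum_{k=0}^N|I_k|\,\|g_k\|^2 .
\end{equation}

The residuals $b^{f^\star}_k-f^\star_k$ are strongly dependent, since each contains $X$. We write them using two Brownian motions that live in different filtrations. One is $W$. The other is the innovation process $B$ of the observed filtration $\cF_t:=\sigma(x_s:s\le t)$, defined in Lemma~\ref{lem:filter}.

\begin{lemma}[Martingale decomposition]\label{lem:mart}
There are $\cF_t$-adapted matrices with $\|\Gamma_t\|_\op,\|\Gamma'_t\|_\op\le5L$ such that
\[
b^{f^\star}_k-f^\star_k=\int_{I_k}\Gamma_t\,dB_t-\int_{I_k}\Gamma'_t\,dW_t+r_k\qquad(0\le k\le N).
\]
The remainder $Q:=16\sum_k\|r_k\|^2/(L|I_k|)$ satisfies $\E Q\lesssim\App+\delta/m$.
\end{lemma}

The noise term therefore has variance of order $L^2\sum_k|I_k|\|g_k\|^2$, which is $O(L\cD(g))$ by \eqref{eq:coercive}. This explains the choice of $\rho$: bootstrapping over a horizon of $1/L$ reduces the factor $L^2$ to the optimal $L$. Below, a bar denotes the average over the $R$ trajectories of one fresh sample.

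\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, every $f\in\cH$ satisfies
\[
\E\min\{\bar\cD(f-f^\star),L\}\le4\,\hE\Psi(f,f^\star)+C\varepsilon_m^2 .
\]
\end{lemma}

The dimension appears only in the next lemma, where a finer grid absorbs it.

\begin{lemma}[Quadratic variation]\label{lem:qv}
If $g$ is a difference of two fields in $\cH\cup\{a\}$, then $\E S(g)^2\le\Lambda^C$ and
\[
\E\Bigl|\frac12\sum_{k<N}\|g_{k+1}-g_k\|^2-\int_0^T\|\nabla g_t\|_F^2dt\Bigr|
+L\,\E\Bigl|\Delta\sum_{k<N}\|g_k\|^2-\int_0^T\|g_t\|^2dt\Bigr|\le\Lambda^C\sqrt\Delta .
\]
\end{lemma}

For sampling, the truncation in \eqref{eq:risk} causes a difficulty. The sampler follows ODE trajectories, which might visit regions that the noise trajectories avoid. With resampled noise, the exceptional event depends on $X$ alone. We can then condition $\pi$ to avoid it, and show that this barely changes the Hessian.

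\begin{lemma}[Stability of the flow]\label{lem:flow}
Let Assumption~\ref{as:L} hold. Let $f$ and $\nabla f$ be continuous apart from finitely many jump times, with $\nabla f$ bounded. Let $q$ be the law at time $T$ of $\dot x=f_t(x)$ started from $p_0$. Then
\[
\TV(q,p_T)\lesssim\sqrt{T\,(\cR^*(f)+\zeta)},\qquad \cR^*(f):=\E\min\bigl\{\E[S(f-a)\mid X],\,L\bigr\}.
\]
\end{lemma}

\section{Sequential bootstrapped score matching}\label{sec:seq}

Algorithm~1 of \cite{KNS25} uses a separate class $\cH_k$ at each level, with $R=1$ and $\rho=1$. With one initial DSM step, it computes
\[
\hat f_{t_k}\in\arg\min_{h\in\cH_k}\hE\bigl\|h(x_{t_k})-b^{\hat f}_k\bigr\|^2,\qquad k=N,N-1,\dots,0 .
\]
Each step inherits the error of the previous one and reuses the same samples. Whether these errors accumulate depends on the geometry of the classes.

\begin{theorem}[Sequential BSM]\label{thm:seq}\
\begin{enumerate}
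\item[(a)] Let Assumption~\ref{as:L} hold with $\zeta=0$. Let each $\cH_k$ be a linear space of dimension at most $P$ that contains $a_{t_k}$. Then, for every $N$ and $d$,
\[
\E\bigl[\hE\,\cD(\hat f-a)\bigr]\le\frac{(2L^2T+L)P}{m}.
\]
\item[(b)] Let $d=T=1$ and $\pi=\cN(0,e^{-2})$. For every $m$ and every $N\ge C\log(2m)$, there are constants $c_k$ with $|c_k-c_{k+1}|\le\Delta$ for which the classes $\cH_k=\{a_{t_k},\,a_{t_k}\pm c_k\}$ have the following property. With probability at least $0.9$, $|\hat f_{t_k}-a_{t_k}|\ge1/5$ everywhere for all $k\le N/2$. DSM on the same classes has mean squared error at most $2/m$ at every level.
\end{enumerate}
\end{theorem}

Part (a) bounds the energy on the training trajectories, with no condition on the features. Part (b) arises because projection onto a nonconvex set can enlarge an error by a constant factor at each step. The estimator \eqref{eq:est} avoids this by comparing whole trajectories of predictions at once.

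\section{Conclusion}

Time bootstrapping changes the norm in which a diffusion model learns. It recovers the Hessian of the log-density at the optimal dimension-free rate, which DSM cannot do, and this suffices for deterministic sampling. Our results are statistical. We do not show that gradient methods solve \eqref{eq:est} for neural networks, and we have not optimized the polynomial bounds on $N$ and $R$. Theorem~\ref{thm:seq}(a) is an in-sample bound. We do not claim that the factor $LT$ in the sample complexity of Theorem~\ref{thm:ode} is necessary.

\appendix
\bigskip\noindent
Appendix~\ref{app:util} collects facts about the noising process. Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, and Appendix~\ref{app:ode} proves Theorem~\ref{thm:ode}. Appendix~\ref{app:lower} proves the two lower bounds. Appendix~\ref{app:seq} analyzes the sequential algorithm.

\section{Utility Results}\label{app:util}

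The first lemma is standard in filtering \cite{FKK72} and stochastic localization \cite{Eld13}.

\begin{lemma}\label{lem:filter}
We have $\mu_t:=\E[X\mid\cF_t]=e^{-t}a_t(x_t)$. The process $B$ given by $B_0=0$ and $dB_t=dW_t+\sqrt2(y_t-a_t)dt$ is an $\cF_t$-Brownian motion, and
\[
dx_t=(2a_t-x_t)\,dt+\sqrt2\,dB_t,\qquad d\mu_t=\sqrt2\,e^{-t}A_t\,dB_t .
\]
\end{lemma}
\begin{proof}
The variables $x_s-e^{s-t}x_t=z_s-e^{s-t}z_t$, $s\le t$, are jointly independent of $(X,z_t)$. So the law of $X$ given $\cF_t$ is its law given $x_t$. By \eqref{eq:ou}, $dx_t=(2y_t-x_t)dt+\sqrt2dW_t$, which gives the first equation and shows that $B$ is adapted. Since $\E[y_t-a_t\mid\cF_t]=0$, the process $B$ is a continuous martingale with quadratic variation $tI$, and L\'evy's theorem applies. Finally, $\mu_t$ is a martingale and a smooth function of $(t,x_t)$, so its It\^o expansion has no drift.
\end{proof}

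\begin{lemma}[Reweighting]\label{lem:tilt}
Let $\pi'\propto\phi\,\pi$ with $\phi\ge0$ bounded, and mark objects associated with $\pi'$ by a prime. Put $\psi_t:=\E[\phi(X)\mid x_t]$ and $w:=a'-a$. Then $w=\nabla\psi/\psi$ and $\nabla\psi_t=\Cov(\phi(X),y_t\mid x_t)$. Under $\bP'$,
\[
dw_t=(I-2A_t)w_t\,dt+\sqrt2\,\nabla w_t\,dB'_t,\qquad d\log\psi_t=\|w_t\|^2dt+\sqrt2\ip{w_t}{dB'_t}.
\]
All moments of $w_t$, $\nabla w_t$ and $A_t$ under $\bP'$ are bounded in $t$.
\end{lemma}
\begin{proof}
The first claims follow from $p'_t\propto\psi_tp_t$ and Bayes' rule. Applying Lemma~\ref{lem:filter} to both laws gives $dB=dB'+\sqrt2w\,dt$, together with $da=a\,dt+\sqrt2A\,dB$ and $da'=a'dt+\sqrt2A'dB'$. Subtracting gives the equation for $w$. The process $\psi_t$ is a $\bP$-martingale, so $d\psi=\sqrt2\psi\ip{w}{dB}$, which gives the equation for $\log\psi$. For the moments, use $a_t-x_t=-\E[z_t\mid x_t]$ and $A_t=\Cov(z_t\mid x_t)$, their primed versions, and the boundedness of $d\bP'/d\bP$.
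\end{proof}

\begin{lemma}\label{lem:ex}
Let $\zeta\in(0,1/2)$. Every $\pi$ satisfies Assumption~\ref{as:L} with $L\lesssim d+\log(T/\zeta)$. If $\pi$ is supported on $K$ points, one can take $L\lesssim\log(KT/\zeta)$.
\end{lemma}
\begin{proof}
Let $V=\operatorname{tr}A_t\ge\|A_t\|_F$. Since $V^2\mathbf 1\{V>L\}\lesssim e^{V/8-L/16}$, it suffices to bound $\E e^{V/8}$. In general $V\le\E[\|z_t\|^2\mid x_t]$, so $\E e^{V/8}\le(4/3)^{d/2}$.

Suppose $\pi$ has atoms $v_i$ with masses $\pi_i$ and posterior weights $u_i$. Let $y'$ be a conditionally independent copy of $y_t$ given $x_t$. Since $\E u_iu_j\le\E\sqrt{u_iu_j}=\sqrt{\pi_i\pi_j}\exp(-e^{2t}\|v_i-v_j\|^2/8)$,
\begin{equation}\label{eq:bhat}
\bP(\|y_t-y'\|^2\ge s)\le Ke^{-s/8}.
\end{equation}
As $V=\frac12\E[\|y_t-y'\|^2\mid x_t]$, Jensen's inequality gives $\E e^{V/8}\le\E e^{\|y_t-y'\|^2/16}\le2\sqrt K$.
\end{proof}

\section{Martingale Decomposition and Convergence of the Estimator}\label{app:main}

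\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Expanding the squares in \eqref{eq:est} gives $\Psi(f,h)=\sum_k\ip{g_k}{(f_k-b^f_k)+(h_k-b^h_k)}$. By \eqref{eq:target}, $f_k-b^f_k=(h_k-b^h_k)+g_k-\beta g_{k+1}$. This proves the first identity. For the second, sum $2\ip{g_k}{g_{k+1}}=\|g_k\|^2+\|g_{k+1}\|^2-\|g_{k+1}-g_k\|^2$ over $k<N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qv}]
Let $G_t=g_t(x_t)$. By It\^o's formula, $dG_t=\nu_tdt+\sqrt2\nabla g_t\,dW_t$, where $\nu=\partial_tg+\nabla g\,(y-z)+\sum_i\partial_i^2g$. Assumption~\ref{as:M} bounds $\E\|G_t\|^4$, $\E\|\nu_t\|^2$ and $\sup\|\nabla g\|_F$ by $\Lambda^C$. Hence $\E S(g)^2\le\Lambda^C$, and $\E\|G_t-g_k\|^2\le\Lambda^C\Delta$ for $t\in I_k$, $k<N$. Another use of It\^o's formula gives
\[
\frac12\sum_{k<N}\|g_{k+1}-g_k\|^2-\int_0^T\|\nabla g_t\|_F^2dt=\sum_{k<N}\int_{I_k}\ip{G_t-g_k}{\nu_tdt+\sqrt2\nabla g_t\,dW_t}.
\]
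By Cauchy--Schwarz and the It\^o isometry, the right side has $L_1$ norm at most $\Lambda^C\sqrt\Delta$. For the other term, use $\bigl|\|G_t\|^2-\|g_k\|^2\bigr|\le\|G_t-g_k\|\,\|G_t+g_k\|$ and Cauchy--Schwarz.
\end{proof}

From now on $C_0$ is large enough that $L\Delta\le1/4$ and that the error $\Lambda^C\sqrt\Delta$ in Lemma~\ref{lem:qv} is at most $\delta/m$.

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
We first treat $\xi_k:=b^a_k-a_k$. Since $1-\rho=L\Delta$,
\[
\xi_k=e^{t_k}\bigl[L\Delta(X-\mu_{t_k})+\rho(\mu_{t_{k+1}}-\mu_{t_k})\bigr]\quad(k<N),\qquad \xi_N=e^T(X-\mu_T).
\]
By Lemma~\ref{lem:filter}, $(X-\mu_t)dt=e^{-t}(dB_t-dW_t)/\sqrt2$. Write $X-\mu_{t_k}=(X-\mu_t)+(\mu_t-\mu_{t_k})$, integrate over $I_k$, and integrate the second term by parts:
\[
|I_k|\,(X-\mu_{t_k})=\int_{I_k}\frac{e^{-t}}{\sqrt2}(dB_t-dW_t)+\int_{I_k}(t_k+|I_k|-t)\,d\mu_t .
\]
Substituting, and using $L|I_N|=1$, we obtain one formula for all $0\le k\le N$:
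\begin{equation}\label{eq:xi}
\xi_k=\int_{I_k}e^{t_k-t}\Bigl[\frac L{\sqrt2}(dB_t-dW_t)+\sqrt2\bigl(1-L(t-t_k)\bigr)A_t\,dB_t\Bigr].
\end{equation}
Here $0\le1-L(t-t_k)\le1$. Let $r^0_k$ be the part of the $A_t\,dB_t$ integral on which $\|A_t\|_\op>L$. Then $\sum_k\E\|r^0_k\|^2\le2\zeta$.

With $u=f^\star-a$ and $u_{N+1}=0$, we have $b^{f^\star}_k-f^\star_k=\xi_k+\beta u_{k+1}-u_k$. For $k<N$,
\[
\beta u_{k+1}-u_k=\sqrt2\beta\int_{I_k}\nabla u_t\,dB_t+\beta\int_{I_k}\cK u\,dt-(1-\beta)u_k .
\]
Define $r_k:=r^0_k+\beta\int_{I_k}\cK u\,dt-(1-\beta)u_k$ for $k<N$, and $r_N:=r^0_N-u_N$. The remaining $dB$ integrand has norm at most $(1/\sqrt2+\sqrt2+2\sqrt2)L\le5L$, and the $dW$ integrand has norm at most $L$. Finally, Cauchy--Schwarz and $1-\beta\le2L\Delta$ give
\[
\E Q\lesssim\frac{\zeta}{L\Delta}+\E\Bigl[\frac1L\int_0^T\|\cK u\|^2dt+L\Delta\sum_{k<N}\|u_k\|^2+\|u_N\|^2\Bigr]\lesssim\frac\delta m+\App,
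\]
where the last step uses Lemma~\ref{lem:qv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use an exponential moment argument in the style of \cite{Zha06}. Fix $f$, let $g=f-f^\star$ and $\cD=\cD(g)$, and put
\[
U=\sum_k\int_{I_k}\ip{g_k}{\Gamma_tdB_t},\qquad V=\sum_k\int_{I_k}\ip{g_k}{\Gamma'_tdW_t}.
\]
These are terminal values of continuous local martingales, in the filtrations $\cF_t$ and $\cF_t\vee\sigma(X)$ respectively. By \eqref{eq:coercive}, each has quadratic variation at most $25L^2\sum_k|I_k|\|g_k\|^2\le100L\cD$. Let $\eta=1/(6400L)$. The exponential supermartingale inequality gives $\E e^{8\eta U-\eta\cD/2}\le1$ and $\E e^{-8\eta V-\eta\cD/2}\le1$. By Cauchy--Schwarz, $Z:=2U-2V-\cD/4$ satisfies $\E e^{2\eta Z}\le1$. By convexity, also $\E e^{2\eta\bar Z}\le1$.

Young's inequality and \eqref{eq:coercive} give $2|\sum_k\ip{g_k}{r_k}|\le\cD/4+Q$. So Lemmas~\ref{lem:energy} and~\ref{lem:mart} yield $\Psi(f,f^\star)+Q\ge\cD/2-Z$. Using Cauchy--Schwarz again, and $e^{-s}\le1-s/2$ on $[0,1]$,
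\[
\E e^{-\eta(\bar\Psi(f,f^\star)+\bar Q)}\le\bigl(\E e^{-\eta\bar\cD}\bigr)^{1/2}\le\exp\Bigl(-\frac\eta4\,\E\min\{\bar\cD,L\}\Bigr).
\]
Multiply over the $m$ independent samples, apply Markov's inequality, and take a union bound. With probability at least $1-\delta/2$, every $f\in\cH$ satisfies
\[
\frac14\,\E\min\{\bar\cD,L\}\le\hE\Psi(f,f^\star)+\hE Q+\frac{\log(2|\cH|/\delta)}{\eta m}.
\]
The variable $Q$ does not depend on $f$. With probability at least $1-\delta/2$, we have $\hE Q\le2\E Q/\delta\lesssim\varepsilon_m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}. Its left side is nonnegative and $\Psi$ is antisymmetric, so $\hE\Psi(f^\star,h)\lesssim\varepsilon_m^2$ for all $h\in\cH$. By the definition of $\hat f$,
\[
\hE\Psi(\hat f,f^\star)\le\max_h\hE\Psi(\hat f,h)\le\max_h\hE\Psi(f^\star,h)\lesssim\varepsilon_m^2 .
\]
Lemma~\ref{lem:conc} now gives $\E\min\{\bar\cD(\hat f-f^\star),L\}\lesssim\varepsilon_m^2$. By \eqref{eq:coercive} and Lemma~\ref{lem:qv}, $\E(S(g)-2\cD(g))_+\le1/m$ for every $g=f-f^\star$. Also $S(\hat f-a)\le2S(\hat f-f^\star)+2S(f^\star-a)$. Therefore
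\begin{equation}\label{eq:bar}
\E\min\{\bar S(\hat f-a),L\}\lesssim\varepsilon_m^2 .
\end{equation}
Since $s\mapsto\min\{s,L\}$ is concave, the left side is at least $\cR(\hat f)$.
\end{proof}

\section{Deterministic Sampling}\label{app:ode}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $\gamma=\cR^*(f)/L$. We may assume $\gamma\le1/2$, since otherwise the bound is trivial. Let $\phi$ be the indicator of $\{X:\E[S(f-a)\mid X]<L\}$, and use the notation of Lemma~\ref{lem:tilt}. Then
\[
\E\phi\ge1-\gamma,\qquad \TV(p_t,p'_t)\le\gamma,\qquad \E'S(f-a)\le2L\gamma .
\]

\emph{Step 1: conditioning barely changes the Hessian.} We have $\psi\le1$, and $\E'\log\psi_0\ge\log\E\phi$ by Jensen's inequality. The equation for $\log\psi$ therefore gives
\[
\int_0^{T+1}\E'\|w_t\|^2dt\le-\log\E\phi\le2\gamma .
\]
Let $\omega(t)=\min\{1,T+1-t\}$. It\^o's formula for $\omega(t)\|w_t\|^2$ gives
\[
0=\E'\|w_0\|^2+\int_0^{T+1}\E'\bigl[(\dot\omega+2\omega)\|w\|^2-4\omega\,w^\top Aw+2\omega\|\nabla w\|_F^2\bigr]dt .
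\]
By conditional Cauchy--Schwarz, $\psi\|w\|^2=\|\Cov(\phi,y_t\mid x_t)\|^2/\psi\le\|A\|_\op$. Since $p'_t\le2\psi_tp_t$,
\[
\E'[w^\top Aw]\le L\,\E'\|w\|^2+2\,\E\bigl[\|A\|_\op^2\mathbf 1\{\|A\|_\op>L\}\bigr].
\]
The last three displays give $\int_0^T\E'\|\nabla w\|_F^2dt\lesssim L\gamma+\zeta$. Hence $v:=f-a'=(f-a)-w$ satisfies
\begin{equation}\label{eq:v}
\int_0^T\E'\bigl[\|v_t\|^2+\|\nabla v_t\|_F^2\bigr]dt\lesssim L\gamma+\zeta .
\end{equation}

\emph{Step 2: transport.} Let $\Phi_t$ be the flow of $f$. Since $\partial_tp'+\nabla\cdot(a'p')=0$, Liouville's formula gives
\[
\frac d{dt}\bigl[p'_t(\Phi_t)\det\nabla\Phi_t\bigr]=\bigl[\nabla\cdot(v_tp'_t)\bigr](\Phi_t)\,\det\nabla\Phi_t .
\]
Integrating in $t$ and $x$, we get $2\,\TV((\Phi_T)_\#p'_0,p'_T)\le\int_0^T\|\nabla\cdot(v_tp'_t)\|_{L_1}dt$.

\emph{Step 3: the divergence.} Tweedie's formula gives $\nabla\cdot(v_tp'_t)/p'_t=\E'[\nabla\cdot v_t-\ip{v_t}{z_t}\mid x_t]$. Given $X$, the vector $z_t$ is standard Gaussian. The Gaussian integration by parts identity for the divergence then reads
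\[
\E'(\nabla\cdot v_t-\ip{v_t}{z_t})^2=\E'\|v_t\|^2+\E'\operatorname{tr}\bigl((\nabla v_t)^2\bigr)\le\E'\bigl[\|v_t\|^2+\|\nabla v_t\|_F^2\bigr].
\]
By Jensen's inequality, Cauchy--Schwarz in time and \eqref{eq:v}, the integral in Step 2 is $\lesssim\sqrt{T(L\gamma+\zeta)}$. Replacing $p'_0,p'_T$ by $p_0,p_T$ costs $2\gamma\le2\sqrt{TL\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Given $X$, the $R$ trajectories are independent. So for each $f\in\cH$ and $S=S(f-a)$, we have $\E|\bar S-\E[S\mid X]|\le(\E S^2/R)^{1/2}\le1/m$. Then \eqref{eq:bar} gives $\cR^*(\hat f)\lesssim\varepsilon_m^2$.

For $t\in[t_k,t_{k+1})$, let $\Theta_t(x)=x+(e^{t-t_k}-1)\hat f_{t_k}(x)$. This map is a diffeomorphism, because $\|\nabla\Theta_t-I\|_\op\le2M\Delta\le1/2$. The DDIM iterates follow the exact flow of $\tilde f_t:=e^{t-t_k}\hat f_{t_k}\circ\Theta_t^{-1}$. We have $\|\Theta_t^{-1}(x)-x\|\lesssim M\Delta(1+\|x\|)$ and $\|\nabla\Theta_t^{-1}-I\|_\op\lesssim M\Delta$. Assumption~\ref{as:M} therefore gives
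\[
\|\tilde f-\hat f\|+\|\nabla\tilde f-\nabla\hat f\|_\op\lesssim M^2\Delta(1+\|x\|).
\]
Hence $\cR^*(\tilde f)\le2\cR^*(\hat f)+\Lambda^C\Delta^2\lesssim\varepsilon_m^2$. Apply Lemma~\ref{lem:flow} to $\tilde f$, noting that $\zeta\le1/m$. The last claim follows from $\TV(\cN(X,I),\cN(0,I))\le\|X\|/2$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use an exponentially large code, whose posterior collapses abruptly onto one codeword. Such codes give query lower bounds in \cite{XP26}. Here they make the Hessian very sensitive to the weights of the codewords. We may assume $T=2$. For larger $T$, scale the data by $e^{2-T}$ and count only the last two units of time. Below, $o(1)$ refers to $L\to\infty$.

\medskip\noindent\emph{Step 1: the code.} Let $r^2=e^{-6}L$ and $K=\lceil e^{2r^2}\rceil$. Choose $v_1,\dots,v_K\in\R^{\lfloor L\rfloor}$ with $\|v_j\|=r$ and $\ip{v_i}{v_j}\le r^2/2$ for $i\ne j$. Scaled random sign vectors work by Hoeffding's inequality, since $K^2e^{-\lfloor L\rfloor/8}<1$. Any law on these points has $A_t\preceq e^{2t}r^2I\preceq LI$ for $t\le3$.

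Let $\pi_0$ be uniform on the code, and let $u_j(t)$ be the posterior weights. Writing $z$ for a standard Gaussian,
\[
\E_0\max_ju_j(0)=\frac1K\E\max_je^{\ip{z}{v_j}-r^2/2}\le\frac1K\bigl(Ke^{r^2}\bigr)^{1/2}=o(1).
\]
By \eqref{eq:bhat}, $\E_0[1-\max_ju_j(2)]\le\E_0[1-\sum_ju_j(2)^2]\le Ke^{-e^4r^2/8}=o(1)$. So with probability $1-o(1)$ there is a first time $\tau\in(0,2)$ at which some $u_j$ equals $1/2$. Let $\bar v=\sum_iu_iv_i$. At time $\tau$ we have $\ip{v_j}{v_j-\bar v}\ge r^2/4$, and hence $\|v_j-\bar v\|\ge r/4$.

\medskip\noindent\emph{Step 2: labels.} For signs $s_1,\dots,s_K$, put $c_t=\sum_iu_is_i(v_i-\bar v)$. Flipping $s_j$ moves $c_\tau$ by at least $r/4$. For independent uniform signs, therefore, $\|c_\tau\|\ge r/8$ with conditional probability at least $1/2$. Also $\E\|c_0\|^2\le4r^2\E_0\max_ju_j(0)=o(r^2)$. Thus the quantity
\[
\bP_0\Bigl(\sup_{t\le2}\|c_t\|\ge r/8\Bigr)-10^6\,\E_0\|c_0\|^2/r^2
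\]
has average at least $1/2-o(1)$ over the signs. Fix signs for which it is at least $0.45$. Then the probability is at least $0.45$, and $\E_0\|c_0\|^2\le10^{-6}r^2$.

\medskip\noindent\emph{Step 3: two laws with different Hessians.} Let $\theta=1/(100\sqrt m)$ and $\pi_1(v_j)\propto1+\theta s_j$. Each of $d\pi_1/d\pi_0$ and its inverse is at least $0.98$, and both KL divergences are at most $5\theta^2$. Let $w=a^1-a^0$ and $D=\int_0^2\|\nabla w_t\|_F^2dt$. By Lemma~\ref{lem:tilt},
\[
\tilde w_t:=e^{-t}w_t=\frac{\theta c_t}{1+\theta\sum_iu_is_i},\qquad
d\tilde w_t=-2A^0_t\tilde w_t\,dt+\sqrt2e^{-t}\nabla w_t\,dB'_t\quad\text{under }\bP_1 .
\]
Since $A^0_t\succeq0$, the process $\|\tilde w_t\|^2-2\int_0^t\|\nabla w\|_F^2$ is a $\bP_1$-supermartingale. Put $\kappa=10^{-4}\theta^2r^2$. Stop at time $2$, or earlier if $\|\tilde w_t\|\ge\theta r/9$ or the integral reaches $\kappa$. Optional stopping and Markov's inequality give
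\[
\bP_1\Bigl(\sup_{t\le2}\|c_t\|\ge r/8,\ D<\kappa\Bigr)\le\frac{81\,(\E_1\|\tilde w_0\|^2+2\kappa)}{\theta^2r^2}\le0.02 .
\]
Consequently $D\ge\kappa$ with probability at least $2/5$, under both $\bP_1$ and $\bP_0$. Note that $\kappa$ is a constant multiple of $L/m$.

\medskip\noindent\emph{Step 4: products.} For $\sigma\in\{0,1\}^n$ let $\pi_\sigma=\bigotimes_i\pi_{\sigma_i}$, with any remaining coordinates equal to zero. Then $A^\sigma$ is block diagonal and $A^\sigma\preceq LI$. Let $\ell_\sigma(\hat A)$ be the truncated loss in the theorem, computed under $\pi_\sigma$.

Suppose $\sigma$ and $\sigma'$ differ in $h$ places. Then $\int\|A^\sigma-A^{\sigma'}\|_F^2dt$ is a sum of $h$ variables distributed as $D$. Under $\bP_\sigma$, the expected number of them that are at least $\kappa$ is at least $2h/5$. So the sum is at least $\kappa h/5$ with probability at least $1/4$. By Pinsker's inequality, $\TV(\bP_\sigma,\bP_{\sigma'})\le\sqrt{5n\theta^2/2}\le1/8$. The triangle inequality now gives, for every $\hat A$,
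\[
\ell_\sigma(\hat A)+\ell_{\sigma'}(\hat A)\ge\tfrac18\min\{\kappa h/10,L\}=\kappa h/80 .
\]
Let $\hat\sigma$ minimize $\ell_\sigma(\hat A)$ over $\sigma$. Then $\ell_\sigma(\hat A)\ge\kappa\,d_H(\sigma,\hat\sigma)/160$, where $d_H$ is the Hamming distance.

We conclude by Assouad's argument. For neighboring $\sigma$, the laws of the training set are within $\sqrt{5m\theta^2/2}\le1/8$ in total variation. For uniform $\sigma$, each coordinate of $\hat\sigma$ is therefore wrong with probability at least $7/16$. Hence $d_H(\sigma,\hat\sigma)\ge n/4$ with probability at least $1/4$, and this holds for some fixed $\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:dsm}}

Small oscillations are known to defeat deterministic samplers \cite{LWCC24}. We spread such an oscillation over many coordinates, which keeps it smooth, and arrange for DSM to select it.

Write $X=e^{-T}G$ with $G\sim\cN(0,I)$. Let $\alpha_t=e^{t-T}$ and $v_t^2=1+\alpha_t^2\in[1,2]$. Then
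\[
a_t(x)=\alpha_t^2x/v_t^2,\qquad y_t-a_t=(\alpha_tG-\alpha_t^2z_t)/v_t^2 .
\]
Put $n=d-1$, $\theta=1/(20\sqrt m)$ and $\omega=\min\{1/\theta,(\sqrt n/\theta)^{1/2}\}>4$. Define
\[
u(x)=\theta\Bigl(1,\frac{\sin\omega x_2}{\sqrt n},\dots,\frac{\sin\omega x_d}{\sqrt n}\Bigr),\qquad g_t(x)=\alpha_tu(x/v_t),\qquad\cH=\{a,\,a+g,\,a-g\}.
\]
We have $\|\nabla^2g\|_\op\le\theta\omega^2/\sqrt n\le1$ and $\|\nabla g\|_\op\le b:=\theta\omega/\sqrt n\le1/4$. So the derivative bounds hold, and Assumption~\ref{as:M} holds with $M\lesssim\sqrt d$. Also $\theta^2\omega^2=\min\{1,\theta\sqrt n\}\gtrsim\min\{1,\sqrt{d/m}\}$.

\medskip\noindent\emph{DSM rejects the truth.} Let $\Sigma=\sum_k\lambda_k\alpha_{t_k}^2$ and $Y=\hE\sum_k\lambda_k\ip{g_k}{y_k-a_k}$. Since $\|u\|^2\le2\theta^2$, the loss of $a\pm g$ exceeds that of $a$ by at most $2\theta^2\Sigma\mp2Y$. So $a$ is a minimizer only if $|Y|\le\theta^2\Sigma$. Condition on everything except the first coordinates of the samples $G$. Then $Y$ is Gaussian with standard deviation at least $\theta\Sigma/(2\sqrt m)$. Hence $\bP(|Y|\le\theta^2\Sigma)\le2\theta\sqrt m=0.1$.

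\medskip\noindent\emph{The Hessian error.} We have
\[
\|\nabla g_t(x)\|_F^2=\frac{\alpha_t^2}{v_t^2}\cdot\frac{\theta^2\omega^2}{n}\sum_{j\ge2}\cos^2(\omega x_j/v_t).
\]
Its time integral is at most $1$, so the truncation has no effect. Each squared cosine has mean at least $1/2$, so the expected integral is at least $\theta^2\omega^2/10$.

\medskip\noindent\emph{The sampling error.} Along the flow of $a\pm g$, the phases $\varphi_j=\omega x_j/v_t$, $j\ge2$, are independent. They start from $\cN(0,\omega^2)$, which is also their law under $p_T$. They solve $\dot\varphi=\pm b(\alpha_t/v_t)\sin\varphi$, and $\int_0^T\alpha_t/v_t\,dt\in[0.44,1]$. It follows that $\sin^2\varphi(t)\ge e^{-1/2}\sin^2\varphi(0)$, and
\[
\frac d{dt}\cos\varphi=\mp b\,\frac{\alpha_t}{v_t}\sin^2\varphi .
\]
Since $\E\sin^2\varphi(0)\ge0.49$, the flow changes $\E\cos\varphi$ by an amount between $b/10$ and $b$.

Replace each phase by an independent Bernoulli variable with mean $(1+\cos\varphi_j)/2$, and add these up. The output law and $p_T$ are mapped to binomial laws with $n$ trials. Their parameters lie in $[1/3,2/3]$ and differ by at least $b/20$. Such binomials are at distance $\gtrsim\min\{1,b\sqrt n\}=\theta\omega$. Indeed, by Stirling's formula,
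\[
\frac d{ds}\bP(\mathrm{Bin}(n,s)>k)=n\,\bP(\mathrm{Bin}(n-1,s)=k)\gtrsim\sqrt n
\]
for $0\le k<n$ and $s\in[1/3,2/3]$ with $|k-(n-1)s|\le2\sqrt n$. Data processing completes the proof. \qed

\section{Sequential Bootstrapped Score Matching}\label{app:seq}

Here $\rho=1$ and $\beta=e^{-\Delta}$. By Lemma~\ref{lem:filter}, the residuals $\xi_k=b^a_k-a_k$ are
\begin{equation}\label{eq:td}
\xi_k=\sqrt2\int_{t_k}^{t_{k+1}}e^{t_k-t}A_t\,dB_t\quad(k<N),\qquad \xi_N=y_N-a_N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:seq}(a)]
Stack the $m$ trajectories, so that $g_k=\hat f_k-a_k$ and $\xi_k$ are vectors in $\R^{md}$. Let $\cF_t$ now be generated by all the trajectories up to time $t$. Let $\Pi_k$ be the orthogonal projection onto the evaluations of $\cH_k$ at the $m$ points $x_{t_k}$. It has rank at most $P$ and is $\cF_{t_k}$-measurable.

Since $a_{t_k}\in\cH_k$, least squares gives $g_k=\Pi_k(\beta g_{k+1}+\xi_k)$, with $g_{N+1}=0$. Therefore
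\[
\ip{g_k}{g_k-\beta g_{k+1}}=\ip{g_k}{\xi_k},\qquad g_k=\sum_{j\ge k}\beta^{j-k}\,\Pi_k\Pi_{k+1}\cdots\Pi_j\,\xi_j .
\]
For $j>k$, both $\xi_k$ and $\Pi_k\cdots\Pi_j$ are $\cF_{t_j}$-measurable, while $\E[\xi_j\mid\cF_{t_j}]=0$. Only the term $j=k$ survives in $\E\ip{g_k}{\xi_k}$, and we obtain the exact identity
\[
m\,\E\bigl[\hE\,\cD(\hat f-a)\bigr]=\sum_{k=0}^N\E\|\Pi_k\xi_k\|^2 .
\]
By \eqref{eq:td}, $\Cov(\xi_k\mid\cF_{t_k})\preceq2L^2\Delta I$ for $k<N$, and $\Cov(\xi_N\mid\cF_T)\preceq LI$. The sum is thus at most $(2L^2T+L)P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}(b)]
Set $c_N=1/(100\sqrt m)$ and $c_k=c_{k+1}+\min\{c_{k+1}/5,\Delta\}$. As $k$ decreases, $c_k$ grows by the factor $1.2$ until it reaches $5\Delta$. This takes at most $N/4$ steps when $C$ is large. It then grows by $\Delta=1/N$ per step, so $c_k\ge1/5$ for $k\le N/2$.

The error $g_k$ is the element of $\{0,\pm c_k\}$ nearest to $\beta g_{k+1}+\hE\xi_k$. Here $A_t$ is deterministic, with $A_t\le A_T=1/2$. So $\hE\xi_N\sim\cN(0,1/(2m))$, and for $k<N$ the variable $\hE\xi_k$ is centered Gaussian with variance at most $\Delta/(2m)$. The event
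\[
|\hE\xi_N|>c_N/2,\qquad |\hE\xi_k|<0.3\,c_N\quad\text{for all }k<N
\]
therefore fails with probability at most $0.01+2N\exp(-9\cdot10^{-6}N)\le0.1$.

On this event $|g_N|=c_N$. If $|g_{k+1}|=c_{k+1}$, then $\beta\ge0.9$ gives $|\beta g_{k+1}+\hE\xi_k|>0.6\,c_{k+1}\ge c_k/2$, so $|g_k|=c_k$. By induction $|g_k|=c_k$ for all $k$.

DSM instead selects the element nearest to $\hE(y_k-a_k)$, a centered variable of variance at most $1/(2m)$. Its error is at most twice that variable in absolute value, which gives the bound $2/m$.
\end{proof}

\end{document}
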